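# A Short Proof of the Convergence Rate of Generalized Sparse Precision Matrix Selection for Multivariate Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short, self-contained proof of the convergence theorem of Davanloo Tajbakhsh, Aybat and del Castillo (2018) for the Generalized Sparse Precision matrix Selection (GSPS) estimator. The first stage is handled by moving the fitted precision matrix in the direction of the covariance error, and the second by the triangle inequality. The resulting sample size does not depend on the eigenvalue bounds imposed in the first stage. The original statement leaves implicit an identifiability condition, without which its claim about the global minimizer is false. We prove all of its conclusions for the local minimizer under the original hypotheses, and for the global minimizer under this condition, which is automatic for the correlation family used in that paper.

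## 1. Introduction

A multivariate Gaussian Random Field (GRF) with separable covariance has two unknowns: a between-response covariance matrix $\Gamma^*$ and a spatial correlation parameter $\theta^*$. Estimating them by maximum likelihood is a nonconvex problem. The GSPS method of Davanloo Tajbakhsh, Aybat and del Castillo (2018), hereafter DAC, proceeds in two stages instead. STAGE-I fits a precision matrix by a convex $\ell_1$-penalized program, with eigenvalues restricted to an interval $[a^*,b^*]$. STAGE-II fits the parametric model to the inverse of that matrix by least squares.

The main result of DAC (called Theorem 4 in the arXiv version, to which we refer throughout) concerns $p$ responses at $n$ locations. It states that $N=\mathcal O(N_0/\epsilon^2)$ realizations, with $N_0$ of order $(M+2)\ln(np)$, determine $\theta^*$ within $\epsilon$ and $\Gamma^*$ within $\mathcal O(\epsilon)$ with probability at least $1-(np)^{-M}$. It also states that the STAGE-II objective is strongly convex near the estimate.

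The proof in DAC has four main steps: **i)** the precision error is bounded through the strong convexity of $-\log\det$, in the manner of Rothman et al. (2008); **ii)** this bound is carried through matrix inversion; **iii)** the STAGE-II minimizer is localized by Berge's Maximum Theorem; **iv)** the rate is extracted from a perturbation bound on the STAGE-II gradient, using nuclear and spectral norm inequalities for Kronecker products. The analysis of the scalar method in Davanloo Tajbakhsh et al. (2020) also passes through the precision error and its inversion. We know of no simpler proof in the literature.

Our aim is to dispense with all four steps. The main observation is that the *covariance* error is a feasible direction for the *precision* program at its solution. Optimality in this one direction bounds the covariance error, which replaces i) and ii). Comparing the STAGE-II residual with its value at $\theta^*$ replaces iii) and iv). No result of DAC is assumed, and the one tail bound we need is proved in full.

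Section 2 recalls the estimator. Section 3 gives the error bounds and relates them to earlier work, and Section 4 concludes. Two proofs are placed in the appendix.

### 1.1. Notation

We write $\mathbb S^n$ for the symmetric $n\times n$ matrices, $\preceq$ for the semidefinite order, and $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. The Euclidean, Frobenius and spectral norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$. The matrix $|X|$ has entries $|X_{ij}|$, and $\mathbf 1_p$ is the all-ones vector. For $X\in\mathbb S^{np}$, $X^{ij}$ is its $(i,j)$ block of size $p\times p$. Recall that $\|X\otimes Y\|_F=\|X\|_F\|Y\|_F$.

## 2. Preliminaries: the GSPS method for a multivariate GRF

Fix distinct locations $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ and a family of correlation functions $\rho(\cdot,\cdot;\theta)$ indexed by a closed convex set $\Theta\subseteq\mathbb R^q$. The matrix $R(\theta)$ with entries $r_{ij}(\theta)=\rho(\mathbf x_i,\mathbf x_j;\theta)$ has unit diagonal, and $\|R(\theta)\|_F\le n$. The data are independent vectors $\mathbf y^{(1)},\dots,\mathbf y^{(N)}\sim\mathcal N(\mathbf 0,C^*)$, where
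$$C^*=R^*\otimes\Gamma^*,\qquad R^*=R(\theta^*)\succ0,\qquad 0\prec\Gamma^*\in\mathbb S^p .$$
Their sample covariance matrix is $S=\frac1N\sum_r\mathbf y^{(r)}\mathbf y^{(r)\top}$.

Let $G\in\mathbb S^n$ have nonnegative entries and a positive diagonal, as the distance-based weights of DAC do. Put $W=G\otimes\mathbf 1_p\mathbf 1_p^\top$, so that $\|W\|_F=p\|G\|_F$. Let $0\le a^*\le b^*\le\infty$ be such that the eigenvalues of $(C^*)^{-1}$ lie in $[a^*,b^*]$. For $\alpha>0$, STAGE-I computes
$$\hat P=\operatorname{argmin}\big\{F(P):=\langle S,P\rangle-\log\det P+\alpha\langle W,|P|\rangle\ :\ P\succ0,\ a^*I\preceq P\preceq b^*I\big\}.\tag{2.1}$$
The minimizer exists because $F(P)\ge\sum_k(c\lambda_k-\ln\lambda_k)$, where the $\lambda_k$ are the eigenvalues of $P$ and $c=\alpha\min_iG_{ii}>0$. It is unique by strict convexity. Define
$$\hat C=\hat P^{-1},\qquad \hat\Gamma=\frac1n\sum_{i=1}^n\hat C^{ii},\qquad f(\theta;\Gamma,C)=\tfrac12\|R(\theta)\otimes\Gamma-C\|_F^2 .$$
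STAGE-II estimates $\theta^*$ by minimizing $\hat f:=f(\cdot\,;\hat\Gamma,\hat C)$ over $\Theta$.

Given $M>0$, we use the same tuning constants as DAC:
$$N_0=\lceil 2(M+2)\ln(np)+\ln16\rceil,\qquad v=\max_i\Gamma^*_{ii},\qquad \alpha_N=40v\sqrt{N_0/N}.$$

## 3. Error Bounds for the GSPS Estimator

We begin with a deterministic bound for STAGE-I.

**Lemma 1.** *For any data and any $\alpha>0$,*
$$\|\hat C-C^*\|_F\le\|S-C^*\|_F+\alpha p\|G\|_F .$$

*Proof.* Let $E=\hat C-C^*$ and $P_t=\hat P+tE$. We claim that $P_t$ is feasible in (2.1) for small $t>0$. Clearly $P_t\succ0$ for such $t$. If $a^*>0$, then $C^*\preceq I/a^*$, and if $b^*<\infty$, then $C^*\succeq I/b^*$. In these two cases, respectively,
$$
\begin{aligned}
P_t-a^*I&\succeq \hat P-a^*I+t(\hat C-I/a^*)=(\hat P-a^*I)(I-t\hat C/a^*),\\
b^*I-P_t&\succeq b^*I-\hat P-t(\hat C-I/b^*)=(b^*I-\hat P)(I-t\hat C/b^*).
\end{aligned}
$$
For small $t$, each right-hand side is a product of commuting positive semidefinite matrices, so it is positive semidefinite. This proves the claim.

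The gradient of $\log\det$ at $\hat P$ is $\hat C$, and $|P_t|\le|\hat P|+t|E|$ entrywise. Therefore
$$0\le F(P_t)-F(\hat P)\le t\langle S-\hat C,E\rangle+t\alpha\langle W,|E|\rangle+o(t).$$
Divide by $t$, let $t\downarrow0$, and substitute $S-\hat C=(S-C^*)-E$. This gives
$$\|E\|_F^2\le\langle S-C^*,E\rangle+\alpha\langle W,|E|\rangle\le\big(\|S-C^*\|_F+\alpha\|W\|_F\big)\|E\|_F .\qquad\square$$

A Chernoff bound for the entries of $S$ turns this into a probability statement.

**Theorem 2.** *Let $M>0$, $N\ge N_0$ and $\alpha\ge\alpha_N$. Then*
$$\Pr\Big(\|\hat C-C^*\|_F\le p(n+\|G\|_F)\,\alpha\Big)\ge1-(np)^{-M}.$$

*Proof.* The proof is given in the appendix.

For STAGE-II, we consider all parameters that fit at least as well as the true one:
$$\mathcal L=\{\theta\in\Theta:\ \hat f(\theta)\le\hat f(\theta^*)\}.$$

**Lemma 3.** *Suppose $\|\hat C-C^*\|_F\le\delta\le\frac12\|\Gamma^*\|_F$. Then $\|\hat\Gamma-\Gamma^*\|_F\le\delta/\sqrt n$, and*
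$$\|R(\theta)-R^*\|_F\le\frac{8\sqrt n\,\delta}{\|\Gamma^*\|_F}\qquad\text{for all }\theta\in\mathcal L .$$

*Proof.* The matrix $\hat\Gamma-\Gamma^*$ is the average of the $n$ diagonal blocks of $\hat C-C^*$, so the first bound follows from the Cauchy–Schwarz inequality. In particular, $\|\hat\Gamma\|_F\ge\frac12\|\Gamma^*\|_F$. For $\theta\in\mathcal L$, the matrix $R(\theta)\otimes\hat\Gamma$ is at least as close to $\hat C$ as $R^*\otimes\hat\Gamma$ is. By the triangle inequality,
$$\|R(\theta)-R^*\|_F\|\hat\Gamma\|_F\le2\|R^*\otimes\hat\Gamma-\hat C\|_F\le2\big(\|R^*\|_F\|\hat\Gamma-\Gamma^*\|_F+\delta\big)\le4\sqrt n\,\delta .\qquad\square$$

It remains to pass from $R(\theta)$ to $\theta$. Write $R_k'=\partial R/\partial\theta_k$, and let $J$ be the $n^2\times q$ matrix with columns $\operatorname{vec}(R'_k(\theta^*))$. DAC assume that these columns are linearly independent, which identifies $\theta^*$ locally. A claim about minimizers over all of $\Theta$ also calls for global identifiability:
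$$\text{for every sequence }\theta^{(m)}\in\Theta,\qquad R(\theta^{(m)})\to R^*\ \Longrightarrow\ \theta^{(m)}\to\theta^*.\tag{3.1}$$
For compact $\Theta$ and continuous $R$, this says only that $R(\theta)\ne R^*$ when $\theta\ne\theta^*$.

**Remark.** Condition (3.1) is not stated in DAC, but it cannot be omitted. Take $\Theta=[-2,2]$, $\theta^*=1$, $n\ge2$ and
$$\rho(\mathbf x,\mathbf x';\theta)=\exp\big(-(1+\theta^2)\|\mathbf x-\mathbf x'\|^2\big).$$
The family is smooth, $\theta^*$ is interior and $R'(\theta^*)\neq0$, so the hypotheses of DAC hold. However, $\hat f$ is even, so for every data set it has a global minimizer at distance at least $1$ from $\theta^*$. No rule for choosing among the minimizers is consistent at both $\theta^*=1$ and $\theta^*=-1$, since these values give the same distribution. The gap in DAC is the step that equates the minimizer over a small ball with the minimizer over $\Theta$.

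**Remark.** For the anisotropic family used in DAC, $r_{ij}(\theta)=\exp\big(-\sum_k\theta_k(x_{ik}-x_{jk})^2\big)$ on $\Theta=\mathbb R^d_+$, condition (3.1) follows from their hypotheses. Indeed, $[R'_k(\theta^*)]_{ij}=-(x_{ik}-x_{jk})^2r_{ij}(\theta^*)$. Hence $J$ has independent columns exactly when the linear map $\theta\mapsto[\ln r_{ij}(\theta)]_{ij}$ is injective, and then (3.1) follows by taking logarithms. Condition (3.1) also holds whenever $q=1$ and some $r_{ij}$ is strictly monotone in $\theta$, as for the usual isotropic families.

We can now state the main result.

**Theorem 4.** *Let $\theta^*\in\operatorname{int}\Theta$, let $R$ be twice continuously differentiable, and let $J$ have linearly independent columns. Denote the smallest singular value of $J$ by $\sigma>0$, and set*
$$K=\frac{640\,v\,p\sqrt n\,(n+\|G\|_F)}{\sigma\|\Gamma^*\|_F}.$$
*There are a closed ball $\mathcal B\subset\operatorname{int}\Theta$ centered at $\theta^*$ and a number $\epsilon_0\in(0,K]$, both independent of $M$, $a^*$ and $b^*$, with the following property. If $M>0$, $0<\epsilon\le\epsilon_0$, $N\ge K^2N_0/\epsilon^2$ and $\alpha=\alpha_N$, then with probability at least $1-(np)^{-M}$ all of the following hold:*

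**i)** *$\|\hat\Gamma-\Gamma^*\|_F\le\sigma\|\Gamma^*\|_F\,\epsilon/(16n)$.*

**ii)** *$\hat f$ is strongly convex on $\mathcal B$ with modulus $\frac12\sigma^2\|\Gamma^*\|_F^2$. Its unique minimizer $\hat\theta$ over $\mathcal B$ is interior to $\mathcal B$ and satisfies $\|\hat\theta-\theta^*\|\le\epsilon$.*

**iii)** *Under (3.1), $\hat\theta$ is the unique minimizer of $\hat f$ over $\Theta$.*

*Proof.* The proof is given in the appendix.

**Remark.** The choice $N=\lceil K^2N_0/\epsilon^2\rceil$ gives the rate $N=\mathcal O(N_0/\epsilon^2)$ of DAC, and nothing is lost in the constant. Their proof needs $0<a^*\le b^*<\infty$, and in place of $K$ it yields
$$K'=160\,v\,\frac{\kappa}{\gamma^*}\Big(\frac{b^*}{a^*}\Big)^2p(n+\|G\|_F).$$
By their definitions, $\gamma^*\le\sigma^2\|\Gamma^*\|_F^2$ and $\kappa\ge4n\|\Gamma^*\|_F\|R_1'(\theta^*)\|_2\ge4\sqrt n\,\sigma\|\Gamma^*\|_F$. Thus $K'\ge(b^*/a^*)^2K$, and our sample size bound is smaller by a factor of at least $(b^*/a^*)^4$. Theorem 4 also covers the unconstrained program, where $a^*=0$ and $b^*=\infty$.

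**3.1. Connection to earlier work.** Without eigenvalue constraints, Lemma 1 follows from the entrywise inequality $|\hat C-S|\le\alpha W$, which is the dual feasibility condition of sparse covariance selection (Banerjee et al., 2008). With constraints, the closest work is Lu (2009, Section 3.3), who writes the program as a saddle point problem and solves the subproblem in $P$ by clipping eigenvalues. Lemma 1 could also be derived from that formula and the nonexpansiveness of projections. The feasible direction $\hat C-C^*$, which we have not seen used for this purpose, avoids both the duality and the explicit solution.

The other ingredients are classical. Lemma 3 is the basic comparison of minimum distance estimation (Wolfowitz, 1957). Pairing a full-rank Jacobian with a condition like (3.1) goes back at least to Birch (1964); see Shapiro (1984) for consistency in covariance structures. The tail bound is the usual reduction to chi-square variables, as in Ravikumar et al. (2011). One step is retained from DAC: local strong convexity is obtained from the continuity of the Hessian. Here that step gives only convexity and uniqueness, and the error bound does not rely on it.

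## 4. Conclusions and future research

The GSPS rate follows from a Chernoff bound and one comparison in each stage: $\hat P$ against $\hat P+t(\hat C-C^*)$, and $\hat\theta$ against $\theta^*$. The precision error never has to be estimated, which is why $a^*$ and $b^*$ disappear from the bounds. Like the original analysis, ours makes no use of the approximate sparsity of $(C^*)^{-1}$. It would be of interest to combine the argument of Lemma 1 with a decay assumption in order to improve the dependence on $n$.

## References

Banerjee, O., El Ghaoui, L. and d'Aspremont, A. (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *J. Mach. Learn. Res.* **9**, 485–516.

Birch, M. W. (1964). A new proof of the Pearson–Fisher theorem. *Ann. Math. Statist.* **35**, 817–824.

Davanloo Tajbakhsh, S., Aybat, N. S. and del Castillo, E. (2018). Generalized sparse precision matrix selection for fitting multivariate Gaussian random fields to large data sets. *Statist. Sinica* **28**, 941–962. arXiv:1605.03267.

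Davanloo Tajbakhsh, S., Aybat, N. S. and del Castillo, E. (2020). On the theoretical guarantees for parameter estimation of Gaussian random field models: a sparse precision matrix approach. *J. Mach. Learn. Res.* **21**(217), 1–41. arXiv:1405.5576.

Lu, Z. (2009). Smooth optimization approach for sparse covariance selection. *SIAM J. Optim.* **19**, 1807–1827. arXiv:0904.0687.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Statist.* **5**, 935–980.

Rothman, A. J., Bickel, P. J., Levina, E. and Zhu, J. (2008). Sparse permutation invariant covariance estimation. *Electron. J. Statist.* **2**, 494–515.

Shapiro, A. (1984). A note on the consistency of estimators in the analysis of moment structures. *British J. Math. Statist. Psych.* **37**, 84–88.

Wolfowitz, J. (1957). The minimum distance method. *Ann. Math. Statist.* **28**, 75–88.

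## 5. Appendix

**Proof of Theorem 2.** Let $\xi,\zeta$ be independent standard normal variables. For $|\lambda|\le\frac14$,
$$\ln\mathbb E\,e^{\lambda(\xi^2-1)}=-\lambda-\tfrac12\ln(1-2\lambda)=\sum_{j\ge2}\frac{(2\lambda)^j}{2j}\le\frac{\lambda^2}{1-2|\lambda|}\le2\lambda^2 .$$
Fix $1\le k,\ell\le np$. Let $U,V$ be coordinates $k$ and $\ell$ of $\mathbf y^{(1)}$, scaled to unit variance, and put $w=(1+\mathbb E\,UV)/2\in[0,1]$. The pair $U,V$ has the joint law of $\sqrt w\,\xi\pm\sqrt{1-w}\,\zeta$. Hence $X=UV-\mathbb E\,UV$ has the law of
$$w(\xi^2-1)+(1-w)(1-\zeta^2),$$
and convexity of the exponential gives $\mathbb E\,e^{\lambda X}\le e^{2\lambda^2}$ for $|\lambda|\le\frac14$.

The difference $S_{k\ell}-C^*_{k\ell}$ is an average of $N$ independent copies of $X$, multiplied by $(C^*_{kk}C^*_{\ell\ell})^{1/2}\le v$. Let $s=\sqrt{N_0/N}\le1$, so that $\alpha\ge40vs$. The exponential Markov inequality with $\lambda=\pm s/4$ gives
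$$\Pr\big(|S_{k\ell}-C^*_{k\ell}|>\alpha\big)\le2e^{N(s^2/8-10s^2)}\le2e^{-N_0/2}\le(np)^{-M-2}.$$
By a union bound over the $(np)^2$ entries, $\|S-C^*\|_F\le np\,\alpha$ with probability at least $1-(np)^{-M}$. Lemma 1 completes the proof. $\square$

**Proof of Theorem 4.** We first choose $\mathcal B$ and $\epsilon_0$. We have $\operatorname{vec}(R(\theta)-R^*)=J(\theta-\theta^*)+o(\|\theta-\theta^*\|)$. Hence every sufficiently small closed ball $\mathcal B\subset\operatorname{int}\Theta$ centered at $\theta^*$ satisfies
$$\|R(\theta)-R^*\|_F\ge\tfrac\sigma2\|\theta-\theta^*\|\qquad\text{for all }\theta\in\mathcal B.\tag{5.1}$$
The Hessian $\nabla^2_\theta f$ is continuous in $(\theta,\Gamma,C)$. At $(\theta^*,\Gamma^*,C^*)$ the residual $R(\theta)\otimes\Gamma-C$ vanishes, so the Hessian there is $\|\Gamma^*\|_F^2J^\top J\succeq\sigma^2\|\Gamma^*\|_F^2I$. After shrinking $\mathcal B$, we can therefore find $\eta\in(0,\frac12\|\Gamma^*\|_F]$ such that
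$$\nabla_\theta^2f(\theta;\Gamma,C)\succeq\tfrac12\sigma^2\|\Gamma^*\|_F^2I\qquad\text{if }\theta\in\mathcal B,\ \|\Gamma-\Gamma^*\|_F\le\eta,\ \|C-C^*\|_F\le\eta.\tag{5.2}$$
Put
$$\delta=\frac{\sigma\|\Gamma^*\|_F\,\epsilon}{16\sqrt n},\qquad \mu=\inf_{\theta\in\Theta\setminus\mathcal B}\|R(\theta)-R^*\|_F .$$
Choose $\epsilon_0\in(0,K]$ less than the radius of $\mathcal B$ and small enough that $\epsilon\le\epsilon_0$ implies $\delta\le\eta$. If (3.1) holds, then $\mu>0$, and we also require $\sigma\epsilon_0/2<\mu$.

Now let $\epsilon\le\epsilon_0$ and $N\ge K^2N_0/\epsilon^2$. Then $N\ge N_0$, and $p(n+\|G\|_F)\alpha_N\le\delta$ by the definition of $K$. By Theorem 2, $\|\hat C-C^*\|_F\le\delta$ with probability at least $1-(np)^{-M}$. On this event, Lemma 3 gives $\|\hat\Gamma-\Gamma^*\|_F\le\delta/\sqrt n$, which is i), and
$$\|R(\theta)-R^*\|_F\le\sigma\epsilon/2\qquad\text{for all }\theta\in\mathcal L.\tag{5.3}$$

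By (5.2), $\hat f$ is strongly convex on $\mathcal B$ with the stated modulus, so it has a unique minimizer $\hat\theta$ there. Since $\theta^*\in\mathcal B$, we have $\hat\theta\in\mathcal L$. Then (5.1) and (5.3) give $\|\hat\theta-\theta^*\|\le\epsilon$, which is less than the radius of $\mathcal B$. This proves ii).

Finally, under (3.1) we have $\sigma\epsilon/2<\mu$, so (5.3) forces $\mathcal L\subseteq\mathcal B$. Every $\theta\in\Theta\setminus\mathcal B$ therefore satisfies $\hat f(\theta)>\hat f(\theta^*)\ge\hat f(\hat\theta)$. This proves iii). $\square$
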